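# Topping Up and the Limits of Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Watt (2026) compare in-kind programs that allow topping up with programs that prevent it perfectly and at no cost. We determine, in their model, how far the case for a ban survives when enforcement is imperfect or costly.

Suppose first that a violation is detected with probability $\pi$ and that the sanction is loss of the subsidy. For arbitrary continuous welfare weights, a ban is worthless if and only if $\pi$ is at most an explicit threshold $\pi^*$. Above the threshold, it recovers at most the share $(\pi-\pi^*)/(\pi(1-\pi^*))$ of the value of a perfect ban, and this bound is sharp. Intervention is optimal if and only if some upper-tail expectile of the welfare weights exceeds the cost of public funds. When weights decrease with demand and $\pi^*<\pi<1$, the optimal program is universal, and it can be arbitrarily more generous than in either polar regime.

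Suppose instead that the ban is perfect, but that its cost per recipient is a nondecreasing function of the subsidy it protects. Then mixing the two regimes at most doubles the net gain from the better one. The factor two is sharp.

*JEL classification:* D82, H21, H42, K42

*Keywords:* in-kind redistribution, topping up, enforcement, universal benefits, expectiles

## 1 Introduction

Many in-kind programs are exclusive. A tenant in public housing is not supposed to keep a second apartment, and a patient treated at public expense may be barred from buying further treatment privately. Such rules deter people with high demand, who would otherwise take the benefit and top it up in the market. But private purchases are hard to observe and monitoring is expensive. An agency that finds a violation can often do little more than withdraw the benefit.

Kang and Watt (2026) analyze two polar regimes, one in which topping up is free and one in which it is impossible. The difference in welfare is the gross value of a ban. They note that a full evaluation must set this value against enforcement, which they do not model.

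This paper determines how far that comparison can be taken. There are three questions. First, how reliable must enforcement be, and how much of the value of a ban survives its errors? Second, does the optimal program under imperfect enforcement lie between the two polar programs? Third, when enforcement is costly, how much can a planner gain over choosing the better of the two regimes?

We keep the primitives of Kang and Watt. Consumers differ in a demand type $\theta$, carry welfare weights $\omega(\theta)$, and have access to a competitive market. Public funds have opportunity cost $\alpha$. We add one parameter: a recipient who tops up is caught with probability $\pi$, and then loses his subsidy. Let $G(\pi)$ be the largest attainable welfare gain over laissez-faire. The polar regimes are $\pi=0$ and $\pi=1$.

Our first main result gives the exact amount of enforcement that a ban needs. There is an explicit threshold $\pi^*$ such that $G(\pi)>G(0)$ if and only if $\pi>\pi^*$. In particular, the planner can improve on laissez-faire if and only if, for some $\hat\theta$,

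$$
\mathbf E\big[(\omega-\alpha)_+\mid\theta\ge\hat\theta\big]>(1-\pi)\,\mathbf E\big[(\alpha-\omega)_+\mid\theta\ge\hat\theta\big].
$$

This says that an upper-tail *expectile* of the welfare weights exceeds $\alpha$. The two sufficient statistics of Kang and Watt, the largest upper-tail mean and the largest weight, are its extreme cases.

Our second main result bounds what enforcement achieves above the threshold:

$$
\frac{G(\pi)-G(0)}{G(1)-G(0)}\le\frac{\pi-\pi^*}{\pi(1-\pi^*)}.
$$

The bound holds throughout the model and cannot be improved, even for decreasing weights.

We then characterize an optimal program for decreasing weights. Kang and Watt show that a perfect ban weakly increases the mass of consumers served. This comparison does not extend to a monotone relation. For $\pi^*<\pi<1$ the planner serves *everyone*, even when she would serve nobody at $\pi=0$ and only low types at $\pi=1$. In an example, every consumer gains arbitrarily many times more than any consumer does in either polar regime.

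Finally, we consider a perfect ban whose cost per recipient is a nondecreasing function of the subsidy it protects. A planner may then combine a benefit that can be topped up with an exclusive supplement. The better pure regime always attains half of the best net gain from such a combination, and one half is sharp. No such guarantee holds if she can also save on monitoring by lowering the detection probability.

Our method is to price each unit of the good separately. Sorting the unit prices leaves utilities unchanged and weakly lowers production cost. We can therefore split a program into parts without tracking how each part would be ironed.

### 1.1 Related Literature

The closest work is Kang and Watt (2026), which subsumes Kang and Watt (2024) and uses the welfare-weight framework of Dworczak, Kominers and Akbarpour (2021). Their Theorem 1 determines when the planner intervenes, and their Theorem 2 determines when the two regimes coincide. Our Theorem 1 and Corollary 1 answer both questions for every detection probability.

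Screening through public provision goes back to Nichols and Zeckhauser (1982) and Besley and Coate (1991); Currie and Gahvari (2008) give a survey. Blomquist and Christiansen (1998) compare topping up with opting out, and Bassetti (2011) also considers mixed schemes, both in models of income taxation. We know of no earlier bounds on the value of imperfect exclusivity or on the gain from mixing.

Several ingredients come from elsewhere. That a forfeitable rent deters misconduct is the idea of Becker and Stigler (1974) and Shapiro and Stiglitz (1984). In Mylovanov and Zapechelnyuk (2017), limited penalties force the lowest allocation probability to be at least a fixed fraction of the highest. Our constraint is a one-sided analogue, imposed alongside the usual screening constraints. Expectiles are due to Newey and Powell (1987), and the duality between gain–loss ratios and functions with a bounded ratio of extremes appears in Bernardo and Ledoit (2000). Pricing unit by unit is the demand-profile method of Goldman, Leland and Sibley (1984) and Wilson (1993).

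### 1.2 Organization

Section 2 sets out the model. Section 3 gives the threshold and the welfare bound. Section 4 treats decreasing weights, Section 5 treats costly enforcement, and Section 6 concludes. Proofs are in Appendix A.

## 2 Framework

### 2.1 Setup

Types $\theta\in\Theta=[\underline\theta,\bar\theta]\subset(0,\infty)$ have distribution $F$ with a continuous positive density $f$. We set $f=0$ outside $\Theta$. A consumer who obtains $q\in[0,A]$ and pays $t$ has utility $\theta v(q)-t$. The function $v$ is twice continuously differentiable and increasing, with $v''<0$ and $v(0)=0$.

The market and the planner both supply the good at marginal cost $c>0$, and every type's market demand lies in $(0,A)$. The welfare weight $\omega:\Theta\to\mathbb R_+$ is continuous, and public funds have weight $\alpha>0$. We call these primitives an *economy*. The words "increasing" and "decreasing" are meant strictly.

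It is convenient to measure consumption by $z=v(q)\in[0,N]$, where $N=v(A)$. Its cost is $C(z)=cv^{-1}(z)$, so the *market price of unit $z$* is the increasing function $p(z)=C'(z)$. Interior demand means that the range of $p$ contains a neighborhood of $\Theta$.

**Laissez-faire benchmark.** Let $U^{\rm LF}(\theta)=\max_z[\theta z-C(z)]$, with maximizer $z^{\rm LF}(\theta)$. The deadweight loss when type $\theta$ consumes $z$ is

$$
\ell(\theta,z)=U^{\rm LF}(\theta)-\theta z+C(z)\ge0.
$$

We define these and all other utilities on $[0,\bar\theta]$. Types below $\underline\theta$ have no mass.

### 2.2 Social Planner's Problem

A *schedule* is an upper semicontinuous subsidy function $\sigma$ with $0\le\sigma\le C$. A consumer who chooses $z$ pays $C(z)-\sigma(z)$. The lower bound reflects access to the market, and the upper bound rules out cash transfers.

A consumer may take $x$ from the program and top up to $y>x$. With probability $\pi\in[0,1]$ he is caught and must repay the subsidy, so he keeps $(1-\pi)\sigma(x)$ on average. The planner may as well offer him that amount at $y$. We therefore require

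$$
\sigma(y)\ge(1-\pi)\,\sigma(x)\qquad\text{whenever }x\le y.\tag{E}
$$

Let $U$ be the indirect utility induced by $\sigma$. Write $\Delta=U-U^{\rm LF}$ for a consumer's gain and $S$ for the subsidy he receives. The function $U$ is convex, and almost every type chooses $U'(\theta)$. The welfare gain over laissez-faire is

$$
W(U)=\int(\omega\Delta-\alpha S)\,dF=\int\big[(\omega-\alpha)\Delta-\alpha\,\ell(\theta,U'(\theta))\big]\,dF.\tag{1}
$$

Let $G(\pi)$ be its maximum subject to (E). The values $G(0)$ and $G(1)$ are the gains in the problems of Kang and Watt with and without topping up.

Schedules entail no loss of generality. Lemma 2 shows that messages, lotteries and richer evidence cannot improve on $G(\pi)$, provided that:

- a consumer can leave for the market after any lottery;
- his charge lies between zero and the market price of what he took; and
- consuming more leaves every piece of evidence at least $1-\pi$ times as likely.

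These conditions matter. A fixed fine would fully protect small subsidies. If a clean audit were conclusive, the planner could concentrate the subsidy on audited consumers, as in Border and Sobel (1987). Our bounds concern agencies with fallible evidence whose sanction is the benefit itself.

## 3 Imperfect Enforcement vs. Topping Up

### 3.1 When Does an Imperfect Ban Help?

Three objects are needed to state the answer. The first is the excess weight in the upper tail,

$$
\Gamma(x)=\int_{\theta\ge x}(\omega-\alpha)\,dF,\qquad x\ge0.
$$

The second is the welfare gain from offering, at price $\tau\ge0$, a single unit whose market price is $p$:

$$
\varphi(\tau,p)=\int_\tau^p\big[\Gamma(x)-\alpha(p-x)f(x)\big]\,dx.\tag{2}
$$

We call $\tau<p$ a *discount* and $\tau>p$ a *surcharge*, and we write $a(p)=\max_{0\le\tau\le p}\varphi(\tau,p)$. The third is the cutoff

$$
\kappa=\inf\{x\ge0:\Gamma(x)>0\},
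$$

with $\kappa=\bar\theta$ if the set is empty. If $\mathbf E[\omega]>\alpha$, then $\kappa=0$. Otherwise $\kappa\in\Theta$ and $\Gamma(\kappa)=0$. When topping up is free, there is an optimal program that benefits exactly the types above $\kappa$.

**Theorem 1.** *Let $\pi\in(0,1]$. Then $G(\pi)=G(0)$ if and only if both of the following hold:*

*(i) $\varphi(\tau,p)\le a(p)$ for all $p\in[\kappa,\bar\theta]$ and all $\tau>p$;*

*(ii) for all $\hat\theta\in[0,\kappa]$,*

$$
\int_{\hat\theta}^{\kappa}(\omega-\alpha)_+\,dF\le(1-\pi)\int_{\hat\theta}^{\kappa}(\alpha-\omega)_+\,dF.
$$

Thus $G(\pi)>G(0)$ exactly when $\pi>\pi^*$. Here $\pi^*=0$ if (i) fails, and otherwise, reading $0/0$ as $0$,

$$
\pi^*=1-\sup_{\hat\theta\in[0,\kappa]}\frac{\int_{\hat\theta}^{\kappa}(\omega-\alpha)_+\,dF}{\int_{\hat\theta}^{\kappa}(\alpha-\omega)_+\,dF}\in[0,1].
$$

The two conditions correspond to two uses of a ban. Above $\kappa$, consumers already have a subsidy to lose. Any positive detection probability then supports a small surcharge, and (i) says that the planner wants none. Below $\kappa$, there is no such subsidy. Each dollar of gain given to a type there obliges the planner to give $1-\pi$ dollars to every higher type, and (ii) says that this is too expensive.

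For $\hat\theta\in[\underline\theta,\bar\theta)$, let $e_\pi(\hat\theta)$ be the least $e$ such that

$$
\mathbf E[(\omega-e)_+\mid\theta\ge\hat\theta]\le(1-\pi)\,\mathbf E[(e-\omega)_+\mid\theta\ge\hat\theta].
$$

This is the expectile of level $1/(2-\pi)$ of the weights in the upper tail. It is their mean at $\pi=0$ and their maximum at $\pi=1$.

**Corollary 1.** *For every $\pi\in[0,1]$, we have $G(\pi)>0$ if and only if $\sup_{\hat\theta}e_\pi(\hat\theta)>\alpha$.*

### 3.2 How Much of the Value of a Ban Survives?

The threshold also limits what better enforcement can achieve.

**Theorem 2.** *In every economy and for every $\pi\in(\pi^*,1]$,*

$$
\frac{G(\pi)-G(0)}{G(1)-G(0)}\le\frac{\pi-\pi^*}{\pi(1-\pi^*)}.
$$

*The bound is sharp. For all $0<\pi_0<\pi\le1$, there is a sequence of economies with decreasing weights in which $\pi^*\to\pi_0$ and the left side tends to $(\pi-\pi_0)/(\pi(1-\pi_0))$.*

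Equivalently, the share of the value that is lost is at least the odds $\pi^*/(1-\pi^*)$ divided by the odds $\pi/(1-\pi)$.

For illustration, suppose that the tenth of consumers with the lowest demand have weights close to $2\alpha$, and that the rest have weights close to $\alpha/2$. Then $\pi^*\approx7/9$. A ban that catches three violations in four is worthless. One that catches nine in ten delivers at most about 61 percent of the value of a perfect ban, whatever the utility function $v$.

## 4 Optimal Redistribution: Negative Correlation

With increasing weights, Kang and Watt show that $G(1)=G(0)$, so enforcement is irrelevant. We consider the opposite case.

**Assumption 1.** *The welfare weight $\omega$ is decreasing.*

### 4.1 Characterization of the Optimal Mechanism

We describe a program by its marginal price $\tau(z)$ for unit $z$, so that $\sigma(z)=\int_0^z(p-\tau)$.

**Theorem 3.** *Suppose that Assumption 1 holds and $\pi^*<\pi<1$.*

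*(i) In every optimal program, every consumer is strictly better off than under laissez-faire.*

*(ii) There are $\hat p<\bar\theta$, $\lambda\ge0$ and an optimal program with nondecreasing $\tau$ such that, for almost every $z$ and with $p=p(z)$,*

$$
\tau(z)\in
\begin{cases}
\arg\max_{0\le t\le p}\ [\varphi(t,p)+\pi\lambda(p-t)],&p<\hat p,\\
\arg\max_{p\le t\le\bar\theta}\ [\varphi(t,p)-\lambda(t-p)],&\hat p<p<\bar\theta,\\
\{p\},&p>\bar\theta.
\end{cases}
$$

*Moreover, $\int(\tau-p)_+\,dz\le\pi\int(p-\tau)_+\,dz$, with equality if $\lambda>0$.*

*(iii) If $\mathbf E[\omega]<\alpha$, then $\lambda>0$. In that program, an interval of the highest types consume their laissez-faire quantities and receive exactly $1-\pi$ times the largest subsidy on the schedule.*

The subsidy first rises and then falls, but at most a fraction $\pi$ of it can be phased out. A dollar of surcharge has shadow cost $\lambda$. A dollar of discount earns a credit $\pi\lambda$, because it adds to what a violator stands to lose.

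### 4.2 Discussion

Suppose that $\mathbf E[\omega]<\alpha<\max\omega$. Then

$$
\pi^*=1-\frac{\mathbf E[(\omega-\alpha)_+]}{\mathbf E[(\alpha-\omega)_+]}\in(0,1).
$$

For $\pi\le\pi^*$ it is optimal to serve nobody. For $\pi^*<\pi<1$ everybody is served. At $\pi=1$, an interval of high types is left to the market (Kang and Watt 2026, Theorem 4). In every such economy, coverage is therefore not monotone in enforcement.

The polar regimes also fail to bound the size of benefits.

**Proposition 1.** *For every $\varepsilon>0$, there are an economy satisfying Assumption 1 and a detection probability $\pi<\varepsilon$ such that:*

*(i) $G(0)=0<G(1)$ and $G(\pi)\ge(1-\varepsilon)G(1)$; and*

*(ii) in every optimal program at $\pi$, every consumer gains more than $1/\varepsilon$ times the largest gain of any consumer in an optimal program for either polar regime.*

In this example the average weight is just below $\alpha$. A universal benefit is not worth having for its own sake, but it is cheap in welfare terms. The planner makes it large, so that a small risk of losing it protects a targeted supplement.

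## 5 Optimal Redistribution: Costly Enforcement

We return to arbitrary weights and suppose that exclusivity can be enforced perfectly, at a price.

### 5.1 How Much Can Mixing the Two Regimes Gain?

A *mixed program* is a schedule $\sigma=\sigma_O+\sigma_X$ with two nonnegative parts. The open benefit $\sigma_O$ may be topped up and is nondecreasing. The supplement $\sigma_X$ is exclusive.

Policing a consumer whose supplement is $s$ costs $k(s)$ in welfare units, where $k$ is nondecreasing and $k(0)=0$. This covers a fixed cost per recipient, $k(s)=\bar k\,\mathbf 1\{s>0\}$, and a cost proportional to outlays. Let $G^M$ be the supremum over mixed programs of

$$
W(U)-\int k\big(\sigma_X(U'(\theta))\big)\,dF.
$$

Let $G^X$ be the supremum over purely exclusive programs, which have $\sigma_O=0$. Purely open programs attain $G(0)$.

**Theorem 4.** *In every economy and for every such $k$,*

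$$
G^M\le G(0)+G^X\le2\max\{G(0),G^X\}.
$$

*The constant 2 cannot be lowered, even under Assumption 1 and with a fixed cost per recipient.*

In particular, if neither pure regime improves on laissez-faire, no mixed program does.

### 5.2 Discussion

Theorem 4 does not follow from offering $\sigma_O$ and $\sigma_X$ separately. A needy consumer may accept an option that carries both subsidies and reject it when it carries only one. The proof instead divides the *units of the good* between an open program and an exclusive program. No consumer's exclusive subsidy rises in this division.

The guarantee fails when the planner can economize on monitoring by putting the open benefit at stake.

**Proposition 2.** *Suppose that detection with probability $\pi$ costs $\pi\bar k$ per monitored consumer, so that $k(s)=\bar k\,\mathbf 1\{s>0\}$. For every $\varepsilon\in(0,1)$, there are an economy satisfying Assumption 1, a cost $\bar k>0$ and a probability $\pi$ such that*

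$$
G(0)=G^X=G^M=0\qquad\text{and}\qquad G(\pi)-\pi\bar k\ge(1-\varepsilon)G(1)>0.
$$

Here a comparison of the two regimes recommends laissez-faire. Yet a lightly monitored universal program delivers almost the whole value of a perfect and costless ban.

## 6 Concluding Remarks

Comparing the two regimes of Kang and Watt is a reasonable guide to policy when each subsidy is either fully policed or not policed at all. It identifies correctly whether to intervene, and it secures half of the attainable net gain.

When detection is uncertain and the sanction is loss of the benefit, the comparison can mislead in either direction. A valuable perfect ban can be worthless at high detection rates. Conversely, a ban that is too expensive to enforce fully can yield almost all of its value when enforced lightly.

Our model is static and has no resale. Repeated participation would let evidence accumulate, while resale would open further deviations. We have not determined the corresponding thresholds.

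## Appendix A: Proofs of Main Results

### A.1 Preliminary Analysis

Let $\mathcal U$ be the set of continuous convex functions on $[0,\bar\theta]$ with $U(0)=0$ and slopes in $[0,N]$. Let $\mathcal K_\pi$ be the convex cone of functions $g\ge0$ such that

$$
g(\theta')\ge(1-\pi)g(\theta)\qquad\text{whenever }\theta\le\theta'.
$$

Equivalently, $g$ is at least $1-\pi$ times its running maximum.

**Lemma 1.** *A function $U$ is induced by a schedule satisfying (E) if and only if $U\in\mathcal U$ and $\Delta\in\mathcal K_\pi$. The maximum $G(\pi)$ is attained.*

*Proof.* An induced $U$ belongs to $\mathcal U$, and $\Delta(\theta)=\max_z[\sigma(z)-\ell(\theta,z)]\ge0$. Let $\theta\le\theta'$, and let type $\theta$ choose $x$. If $x\ge z^{\rm LF}(\theta')$, then $\ell(\theta',x)\le\ell(\theta,x)$, so $\Delta(\theta')\ge\Delta(\theta)$. Otherwise,

$$
\Delta(\theta')\ge\sigma(z^{\rm LF}(\theta'))\ge(1-\pi)\sigma(x)\ge(1-\pi)\Delta(\theta).
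$$

Conversely, put

$$
s(z)=\min_{\theta\in[0,\bar\theta]}[\Delta(\theta)+\ell(\theta,z)]=C(z)-\max_{\theta\in[0,\bar\theta]}[\theta z-U(\theta)].
$$

Then $0\le s\le C$, and $s$ induces $U$ by convex duality. The schedule $\sigma(y)=\max\{s(y),(1-\pi)\max_{x\le y}s(x)\}$ satisfies (E). It still induces $U$ provided that

$$
(1-\pi)s(x)-\ell(\theta,y)\le\Delta(\theta)\qquad\text{for }x\le y.
$$

If $x\ge z^{\rm LF}(\theta)$, this follows from $\ell(\theta,y)\ge\ell(\theta,x)$. Otherwise $p(x)<\theta$ and $s(x)\le\Delta(p(x))$, so it follows from $\Delta\in\mathcal K_\pi$.

The feasible set is compact under uniform convergence. Along a convergent sequence the derivatives converge almost everywhere, so $W$ is continuous. ∎

A mechanism that is feasible in the sense of Kang and Watt gives such a $U$ once types below $\underline\theta$ are allowed to choose between its menu and the market. Conversely, $U\in\mathcal U$ has nonnegative payments $\theta U'-U$. Their participation constraint is $\Delta\ge0$, and their topping-up constraint is $\Delta'\ge0$. This identifies $G(1)$ and $G(0)$ with their two problems.

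**Lemma 2.** *Consider any mechanism of the following form. The consumer sends a message, and the planner draws a program quantity $x$. Having seen the draw, the consumer leaves for the market or chooses total consumption $y\ge x$. The planner observes a signal with law $Q_{x,y}$ and charges an amount in $[0,C(x)]$ that depends on the message, the draw and the signal. If $Q_{x,y'}\ge(1-\pi)Q_{x,y}$ whenever $y'\ge y\ge x$, the welfare gain is at most $G(\pi)$.*

*Proof.* After any message and draw, consider the expected subsidy as a function of $y$, set to zero for $y<x$. It lies between $0$ and $C$ and satisfies (E). The first part of the previous proof applies to it, with nearly optimal choices if necessary. Both $\mathcal U$ and $\mathcal K_\pi$ are closed under averages and bounded suprema, so the interim utility $U$ is feasible. Expected consumption is a subgradient of $U$, and $\ell$ is convex in $z$. By Jensen's inequality the gain is at most $W(U)$. ∎

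A *price function* is any integrable $\tau:[0,N)\to\mathbb R_+$, not necessarily monotone. Define

$$
U_\tau(\theta)=\int_0^N(\theta-\tau(z))_+\,dz,\qquad\Phi(\tau)=\int_0^N\varphi(\tau(z),p(z))\,dz.
$$

Then $U_\tau\in\mathcal U$ and $U_p=U^{\rm LF}$. Every $U\in\mathcal U$ equals $U_\tau$ for its *sorted* price function

$$
\tau(z)=\inf\{\theta\in[0,\bar\theta):U'(\theta+)>z\},
$$

where we set $\tau(z)=\max\{\bar\theta,p(z)\}$ if the set is empty. This function is nondecreasing.

**Lemma 3.** *Under $U_\tau$, almost every type receives a subsidy*

$$
S(\theta)\le\int(p-\tau)\mathbf 1\{\tau<\theta\}\,dz,
$$

*and $W(U_\tau)\ge\Phi(\tau)$. Both are equalities if $\tau$ is nondecreasing.*

*Proof.* Almost every type consumes the Lebesgue measure of $\{\tau<\theta\}$ and pays $\int\tau\mathbf 1\{\tau<\theta\}\,dz$. Since $p$ is increasing, this consumption costs at most $\int p\,\mathbf 1\{\tau<\theta\}\,dz$. Equality holds when $\{\tau<\theta\}$ is an initial interval. This proves the claims about $S$. The claims about $W$ follow from Fubini's theorem, because (2) can be written as

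$$
\varphi(\tau,p)=\int\Big[\omega\big((\theta-\tau)_+-(\theta-p)_+\big)-\alpha(p-\tau)\mathbf 1\{\tau<\theta\}\Big]dF.\qquad∎
$$

Let $\tau_0(z)$ be the largest maximizer in the definition of $a(p(z))$. Write $U_0=U_{\tau_0}$ and $\Delta_0=U_0-U^{\rm LF}$.

**Lemma 4.** *We have $G(0)=W(U_0)=\int a(p(z))\,dz$. Moreover, $a$ and $\Delta_0$ vanish on $[0,\kappa]$, and $\Delta_0>0$ on $(\kappa,\bar\theta]$. If $\kappa<\bar\theta$, then $G(0)>0$.*

*Proof.* If $\Delta$ is nondecreasing, then $U'\ge z^{\rm LF}$, so the sorted prices satisfy $\tau\le p$. Hence $W(U)\le\int a(p)\,dz$. Conversely, $\tau_0\le p$ makes $\Delta_0$ nondecreasing, and Lemma 3 gives $W(U_0)\ge\int a(p)\,dz$.

The integrand in (2) is nonpositive for $x<\min\{\kappa,p\}$. Thus $\tau_0=p$ when $p\le\kappa$, and $\tau_0\ge\kappa$ when $p>\kappa$. This gives the claims on $[0,\kappa]$.

If $\kappa=0$, the units with $p<\underline\theta$ have $\tau_0=0$ and $a(p)>0$. If $\underline\theta\le\kappa<\theta\le\bar\theta$, then $\Gamma>0$ on a subinterval of $(\kappa,\theta)$. Units with market prices in that subinterval have $\tau_0<p$ and $a(p)>0$. The remaining claims follow. ∎

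### A.2 Proof of Theorem 1 and Corollary 1

Write $L(g)=\int_{\theta\le\kappa}(\omega-\alpha)g\,dF$.

**Necessity of (i).** Suppose that $\varphi(\tau_1,p_0)>a(p_0)$ with $\kappa\le p_0<\tau_1$. We may take $\tau_1\le\bar\theta$.

We may also take $p_0\ge\underline\theta$. Indeed, if $p_0<\underline\theta$, then $\kappa=0$ and $\Gamma>0$ on $[0,\underline\theta]$, which forces $\tau_1>\underline\theta$. For $p\le\underline\theta$ we have $a(p)=\varphi(0,p)$, and $\varphi(\tau_1,p)-\varphi(0,p)$ is nondecreasing in $p$. The inequality therefore holds at $\underline\theta$ too.

By continuity, $\varphi(\tau_1,p)>a(p)$ on some interval $[p_1,p_2]\subset(p_0,\tau_1)$. Start from $\tau_0$, choose a mass $\varepsilon$ of units with market prices in this interval, and reprice them at $\tau_1$. This strictly raises $\Phi$.

The new gain function is $\Delta_1-h$, where $\Delta_1$ is the gain from the other units and $h$ is the loss from the surcharges. The function $\Delta_1$ is nonnegative, nondecreasing and at least $\Delta_0-\varepsilon\bar\theta$. The function $h$ takes values in $[0,\varepsilon\bar\theta]$ and vanishes on $[0,p_1]$. Since $\Delta_0(p_1)>0$, we have $h\le\pi\Delta_1$ for small $\varepsilon$. Then $\Delta_1-h\in\mathcal K_\pi$, and Lemma 3 gives $G(\pi)>G(0)$.

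**Necessity of (ii).** Suppose that (ii) fails. By continuity it fails at some $\hat\theta\in(\underline\theta,\kappa)$. This means that $L(g)>0$ for

$$
g=\mathbf 1\{\theta\ge\hat\theta\}\big(1-\pi+\pi\mathbf 1\{\omega>\alpha\}\big).
$$

Approximating $g$ in $L^1$ on $[\underline\theta,\kappa]$, choose a $C^2$ function $h$ with $L(h)>0$ that:

- vanishes on $[0,\underline\theta]$ and is nondecreasing on $[0,\hat\theta]$;
- takes values in $[1-\pi,1]$ on $[\hat\theta,\bar\theta]$; and
- is constant from slightly below $\kappa$ onward.

Then $h\in\mathcal K_\pi$. The second derivative of $U^{\rm LF}$ is bounded away from zero on $\Theta$, and $U_0=U^{\rm LF}$ below $\kappa$. Hence $U_0+\varepsilon h$ is feasible for small $\varepsilon$. Since $\Gamma(\kappa)=0$, equation (1) gives

$$
W(U_0+\varepsilon h)=G(0)+\varepsilon L(h)-O(\varepsilon^2)>G(0).
$$

**Sufficiency.** For $p>\bar\theta$, the inequality in (i) is automatic, because $\varphi(\tau,p)=0$ for $\tau\ge p$. If $\kappa=0$, condition (i) therefore gives $\Phi(\tau)\le G(0)$ for every $\tau$, and we are done.

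Suppose now that $\kappa\in\Theta$. For a feasible $U$, define on $[0,\kappa]$

$$
m(\theta)=\min_{[\theta,\kappa]}\Delta,\qquad h=\Delta-m,
$$

and let $\Lambda=\alpha\int_{\theta\le\kappa}\ell(\theta,U')\,dF\ge0$.

**Lemma 5.** *If (i) holds and $\kappa\in\Theta$, then*

$$
W(U)\le G(0)+L(\Delta)-\Lambda\qquad\text{and}\qquad G(1)\ge G(0)+L(h)-\Lambda.
$$

*Proof.* Let $\tau$ be the sorted price function of $U$, and put $\tau^+=\max\{\tau,\kappa\}$ and $p^+=\max\{p,\kappa\}$. For almost every $\theta>\kappa$,

$$
\Delta(\theta)-\Delta(\kappa)=\int\big[(\theta-\tau^+)_+-(\theta-p^+)_+\big]dz
$$

and

$$
\begin{aligned}
\ell(\theta,U')&=\int|\theta-p|\,\mathbf 1\{\theta\text{ is between }\tau\text{ and }p\}\,dz\\
&\ge\int|\theta-p^+|\,\mathbf 1\{\theta\text{ is between }\tau^+\text{ and }p^+\}\,dz.
\end{aligned}
$$

Because $\Gamma(\kappa)=0$, the constant $\Delta(\kappa)$ contributes nothing to the part of (1) above $\kappa$. That part is therefore at most

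$$
\int\varphi(\tau^+,p^+)\,dz\le\int a(p^+)\,dz=G(0).
$$

The part below $\kappa$ equals $L(\Delta)-\Lambda$. This proves the first inequality.

For the second, extend $h$ by zero above $\kappa$ and set $\tilde U=U_0+h$. This function is continuous, and $\tilde U(0)=0$. Where $h>0$, the function $m$ is locally constant, so $\tilde U$ is locally $U$ minus a constant. Where $h=0$, the convex function $U_0$ touches $\tilde U$ from below. Thus $\tilde U$ has a local supporting line at every point and is convex.

Its slope is $U'$ on $\{h>0\}$ and $U_0'$ almost everywhere else. So $\tilde U$ is feasible at $\pi=1$, and $W(\tilde U)\ge G(0)+L(h)-\Lambda$. ∎

Now suppose that (ii) holds at a probability $\pi_0$. Let $g$ be a continuous function on $[0,\kappa]$ that satisfies the inequalities defining $\mathcal K_{\pi_0}$, and let $M$ be its running maximum. Since $(1-\pi_0)M\le g\le M$,

$$
L(g)\le\int_{\theta\le\kappa}\big[(\omega-\alpha)_+-(1-\pi_0)(\alpha-\omega)_+\big]M\,dF\le0.\tag{3}
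$$

The last step applies (ii) to each upper level set of $M$. Taking $\pi_0=\pi$ and $g=\Delta$, Lemma 5 gives $W(U)\le G(0)$. This proves Theorem 1. ∎

**Proof of Corollary 1.** The inequality $e_\pi(\hat\theta)>\alpha$ is equivalent to

$$
\int_{\hat\theta}^{\bar\theta}(\omega-\alpha)_+\,dF>(1-\pi)\int_{\hat\theta}^{\bar\theta}(\alpha-\omega)_+\,dF.
$$

If $\kappa<\bar\theta$, this holds wherever $\Gamma(\hat\theta)>0$, and $G(\pi)\ge G(0)>0$. If $\kappa=\bar\theta$, then $G(0)=0$ and (i) holds. The claim is then immediate for $\pi=0$ and follows from Theorem 1 for $\pi>0$. ∎

### A.3 Proof of Theorem 2

**The bound.** It is trivial if $\pi^*=0$. Otherwise $0<\pi^*<1$, so (i) holds, $\kappa\in\Theta$, and (ii) holds at $\pi^*$. Let $U$ be optimal at $\pi$, take $m$, $h$ and $\Lambda$ as in Lemma 5, and set

$$
r=\frac{(1-\pi)\pi^*}{\pi(1-\pi^*)}\in[0,1).
$$

Since $\Delta\in\mathcal K_\pi$, we have $m\ge(1-\pi)(m+h)$, that is, $(1-\pi)h\le\pi m$. It follows that $m\ge(1-\pi^*)(m+rh)$. As $m$ is nondecreasing and $h\ge0$, inequality (3) applies to $m+rh$ with $\pi_0=\pi^*$. Hence $L(m)\le-rL(h)$. By Lemma 5,

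$$
\begin{aligned}
G(\pi)-G(0)&\le(1-r)L(h)-\Lambda\\
&\le(1-r)\big(L(h)-\Lambda\big)\le(1-r)\big(G(1)-G(0)\big).
\end{aligned}
$$

Finally, $1-r=(\pi-\pi^*)/(\pi(1-\pi^*))$.

**Two-group economies.** All our examples are sequences of the following kind. Let $\alpha=c=N=1$ and $\Theta=[1,1+\delta]$, with $0<\delta\le1$, and let $\omega$ be affine and decreasing. Let $F_n$ have continuous positive densities and converge weakly to mass $\mu$ at $1$ and mass $1-\mu$ at $1+\delta$.

Let $C_\infty$ be convex and piecewise linear, with $C_\infty(0)=0$ and slopes in $[1/2,1]$. Choose smooth nondecreasing functions $\tilde p_n$ with values in $[1/2,1]$ that converge to $C_\infty'$ almost everywhere. For $n\ge2$, put

$$
p_n(z)=(1-1/n)\,\tilde p_n(z)+z/n+2z^n,\qquad C_n(z)=\int_0^zp_n,\qquad v_n=C_n^{-1}.
$$

Then $p_n'>0$, $0<p_n(0)<1$ and $p_n(1)>2$, so each economy satisfies the assumptions of Section 2. Moreover, $C_n\to C_\infty$ and $\ell_n\to\ell_\infty$ uniformly.

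By *low* and *high* types we mean those in closed neighborhoods of $1$ and $1+\delta$ that shrink slowly enough for their masses to tend to $\mu$ and $1-\mu$. Gains and subsidies are bounded by $C_n(1)$, so the remaining types contribute $o(1)$ to welfare, uniformly over schedules.

**Sharpness.** Take $C_\infty(z)=z$, $\mu=1/2$, $\omega(1)=2-\pi_0$ and $\omega(1+\delta)=0$. Then $\ell_\infty(\theta,z)=(\theta-1)(1-z)$ on $\Theta$, and

$$
\mathbf E[(\omega-1)_+]\to\frac{1-\pi_0}{2},\qquad\mathbf E[(1-\omega)_+]\to\frac12.
$$

For large $n$ we have $\mathbf E[\omega]<1$, so $\kappa=\bar\theta$ and $G(0)=0$. Also $\pi^*\to\pi_0$.

Every feasible $\Delta$ is 1-Lipschitz, so it varies by at most $\delta$ on $\Theta$. Therefore

$$
W(U)\le\int(\omega-1)\big(\Delta-\min_\Theta\Delta\big)\,dF_n\le\delta\,\mathbf E[(\omega-1)_+],\tag{4}
$$

and $\limsup G(1)\le\delta(1-\pi_0)/2$.

Next fix $0<s<\delta/(\pi+\delta)$. Let $\sigma=C_n$ on $[0,s]$ and $\sigma=(1-\pi)C_n(s)$ on $(s,1]$. This schedule satisfies (E). For low types, $\ell_n$ tends to zero uniformly, so their gains and subsidies tend to $s$. A high type who chooses $z\le s$ gains at most $s-\delta(1-s)+o(1)$, and $s-\delta(1-s)<(1-\pi)s$. High types therefore choose $z>s$, and their gains and subsidies tend to $(1-\pi)s$.

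Hence $W\to s(\pi-\pi_0)/2$. Letting $s$ increase gives

$$
\liminf G(\pi)\ge\frac{\delta(\pi-\pi_0)}{2(\pi+\delta)},\qquad\liminf\frac{G(\pi)}{G(1)}\ge\frac{\pi-\pi_0}{(\pi+\delta)(1-\pi_0)}.\tag{5}
$$

Letting $\delta\to0$ along a diagonal sequence completes the proof. ∎

### A.4 Proof of Theorem 3

If $\alpha\ge\max\omega$, then $G(1)=0$. If $\alpha\le\min\omega$, then $\kappa=0$ and $\Gamma\ge0$, so condition (i) of Theorem 1 holds. Either case gives $\pi^*=1$. Hence $\omega(\theta_\alpha)=\alpha$ at an interior type $\theta_\alpha$. Let $U$ be optimal.

**Part (i).** Since $W(U)>0$, we have $\Delta(\theta_1)>0$ for some $\theta_1\in[\underline\theta,\theta_\alpha)$. Choose

$$
0<\varepsilon<\min\{(1-\pi)\Delta(\theta_1),\,C(z^{\rm LF}(\underline\theta))\}.
$$

The schedule $\max\{\sigma,\min\{C,\varepsilon\}\}$ satisfies (E) and yields the gain $\max\{\Delta,\varepsilon\}$ on $\Theta$. The types with $\Delta<\varepsilon$ lie below $\theta_1$, so they have $\omega>\alpha$. They now gain more and consume efficiently. If $\Delta$ vanished anywhere on $\Theta$, these types would have positive mass and welfare would rise.

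**Part (ii).** We first show that $\Delta$ is single-peaked on $\Theta$. Otherwise there are $x<y$ in $\Theta$ such that the largest minimizer $b$ of $\Delta$ on $[x,y]$ satisfies $\Delta(b)<\min\{\Delta(x),\Delta(y)\}$.

*Case 1: $b<\theta_\alpha$.* Replace $\Delta$ on $[x,y]$ by $\max\{\Delta,\Delta(b)+\varepsilon\}$. For small $\varepsilon$, nothing changes near $x$, near $y$, or above $\theta_\alpha$. Utility remains convex, and the running maximum of $\Delta$ is unchanged, so the new program is feasible. As in part (i), welfare rises strictly.

*Case 2: $b\ge\theta_\alpha$.* Replace $\Delta$ on $[b,\bar\theta]$ by

$$
\tilde\Delta(\theta)=\max\Big\{\min_{[b,\bar\theta]}\Delta,\ \ \Delta(b)+\int_b^\theta\min\{\Delta',0\}\Big\}.
$$

Adding $U^{\rm LF}$ to the two terms gives functions with the nondecreasing slopes $z^{\rm LF}$ and $\min\{U',z^{\rm LF}\}$. Since $b$ is a local minimum, $U'(b-)\le z^{\rm LF}(b)\le U'(b+)$. The new utility is therefore convex.

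It is feasible because $\tilde\Delta\le\Delta(b)$ and $\min_{[b,\bar\theta]}\Delta\ge(1-\pi)\max_{[0,b]}\Delta$. No deadweight loss rises. Moreover $\tilde\Delta\le\Delta$, strictly near $y$, and $\omega<\alpha$ above $b$. Again welfare rises strictly.

Both cases contradict optimality. Now replace $U$ on $[0,\underline\theta]$ by

$$
\max\{U^{\rm LF}(\theta),\ U(\underline\theta)-(\underline\theta-\theta)U'(\underline\theta+)\}.
$$

This keeps $U$ in $\mathcal U$, leaves $W$ unchanged, and weakly lowers $\Delta$. On $[0,\underline\theta]$, the new $\Delta$ is the positive part of a concave function whose final slope is $\Delta'(\underline\theta+)$. Thus $\Delta$ is single-peaked on all of $[0,\bar\theta]$. For such a function, membership in $\mathcal K_\pi$ means $\Delta(\bar\theta)\ge(1-\pi)\max\Delta$, which still holds.

Let $\hat p$ be a peak. Then $\hat p<\bar\theta$, because $G(\pi)>G(0)$. Let $\mathcal T$ be the set of price functions $t$ such that $t\le p$ where $p<\hat p$, $p\le t\le\bar\theta$ where $\hat p<p<\bar\theta$, and $t=p$ where $p>\bar\theta$. The sorted price function $\tau$ of $U$ belongs to $\mathcal T$.

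For any $t\in\mathcal T$, the gain $U_t-U^{\rm LF}$ rises to $\int(p-t)_+$ at $\hat p$ and then falls by $\int(t-p)_+$. So $U_t$ is feasible exactly when

$$
R(t)=\pi\int(p-t)_+\,dz-\int(t-p)_+\,dz\ge0.
$$

By Lemma 3, $\tau$ maximizes $\Phi$ over $\mathcal T$ subject to $R\ge0$.

Members of $\mathcal T$ can be spliced along any measurable set of units. By Lyapunov's convexity theorem, the set $\{(\Phi(t),R(t)):t\in\mathcal T\}$ is therefore convex. Also $R(\min\{\tau,p\})=\pi\max\Delta>0$. Separation yields $\lambda\ge0$ such that $\tau$ maximizes $\Phi+\lambda R$ on $\mathcal T$ and $\lambda R(\tau)=0$. Maximizing unit by unit gives (ii).

**Part (iii).** If $\mathbf E[\omega]<\alpha$, then $\Gamma<0$ on $[0,\bar\theta)$. With $\lambda=0$, part (ii) would give no discounts, contrary to $W(U)>0$. So $\lambda>0$ and $R(\tau)=0$.

Choose $\theta^H\in(\max\{\hat p,\underline\theta\},\bar\theta)$ with $\Gamma+\lambda>0$ on $[\theta^H,\bar\theta]$. For $\theta^H<p<t\le\bar\theta$,

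$$
\varphi(t,p)-\lambda(t-p)=-\int_p^t\big[\Gamma(x)+\lambda+\alpha(x-p)f(x)\big]dx<0.
$$

Thus $\tau=p$ wherever $p>\theta^H$. Since $\tau$ is nondecreasing, types above $\theta^H$ consume $z^{\rm LF}$. Their subsidy is $\int(p-\tau)=(1-\pi)\int(p-\tau)_+$, and the last integral is the largest subsidy on the schedule. ∎

### A.5 Proof of Theorem 4

**The bound.** Fix a mixed program with indirect utility $U$. Let $P$ be the greatest convex minorant of $C-\sigma$. It is continuous and nondecreasing, with $P(0)=0$. Put $\tau=P'$ and $\hat\sigma=C-P$. Then $U=U_\tau$ and $W(U)=\Phi(\tau)$. Moreover, $\hat\sigma\ge\sigma$, with equality at every chosen quantity. Define

$$
b(z)=\min_{[z,N]}\hat\sigma,\qquad Z=\{z:\hat\sigma(z)>b(z)\}.
$$

Since $\sigma_O$ is nondecreasing and lies below $\hat\sigma$, we have $b\ge\sigma_O$.

The set $Z$ is open and contained in $(0,N)$. On each of its components $b$ is constant, and $\hat\sigma=b$ at both endpoints. As $\hat\sigma'=p-\tau$ almost everywhere,

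$$
\int_{Z\cap[0,z]}(p-\tau)=\hat\sigma(z)-b(z)\qquad\text{for every }z.\tag{6}
$$

Outside $Z$, the right derivative of $\hat\sigma$ is nonnegative, so $\tau\le p$ almost everywhere there.

Now divide the units. Let $\tau_X$ equal $\tau$ on $Z$ and $p$ elsewhere. Let $\tau_O$ equal $p$ on $Z$ and $\tau$ elsewhere. Because $\varphi(p,p)=0$ and $\tau_O\le p$, Lemmas 3 and 4 give

$$
W(U)=\Phi(\tau_O)+\Phi(\tau_X)\le G(0)+W(U_{\tau_X}).\tag{7}
$$

By (6),

$$
U_{\tau_X}(\theta)\ge\int_0^{z^{\rm LF}(\theta)}(\theta-\tau_X)\,dz=U^{\rm LF}(\theta)+(\hat\sigma-b)(z^{\rm LF}(\theta))\ge U^{\rm LF}(\theta).
$$

Lemma 1 with $\pi=1$ shows that a purely exclusive program induces $U_{\tau_X}$. By Lemma 3 and (6), its subsidy to almost every type is at most

$$
\int_Z(p-\tau)\mathbf 1\{\tau<\theta\}\,dz=(\hat\sigma-b)(U'(\theta))\le\sigma_X(U'(\theta)).
$$

Its enforcement cost is therefore no larger than that of the mixed program. Subtracting costs in (7) proves $G^M\le G(0)+G^X$.

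**Sharpness.** Fix $d\in(0,1/4)$ and $\mu\in(0,1/2)$. Take two-group economies with $\delta=1$, in which $C_\infty$ has slope $1/2$ on $[0,1-d]$ and slope $1$ thereafter. Then

$$
\ell_\infty(1,z)=\tfrac12(1-d-z)_+,\qquad\ell_\infty(2,z)-\ell_\infty(1,z)=1-z\le d+2\ell_\infty(1,z).\tag{8}
$$

Put $B=\mu/2$ and $\gamma=dB$. Choose $\omega(1)=3/2$, and choose $\omega(2)$ so that $(1-\mu)(1-\omega(2))=(1-2d)B$. Then $\mathbf E[\omega]-1\to2\gamma$. Let the cost per recipient be $\bar k=4\gamma$.

*Open programs.* Here $\Delta$ is nondecreasing and $\omega$ is decreasing. Chebyshev's inequality gives $W\le(\mathbf E[\omega]-1)C_n(1)$ for large $n$. Hence $\limsup G(0)\le(1+d)\gamma$.

*Exclusive programs.* Let $u$ be the smallest gain among high types; for large $n$, $u\le C_n(1)<1$. A high type can copy any low type's choice, so (8) gives

$$
\Delta(\theta)\le u+d+2\ell_n(\theta,U'(\theta))+o(1)
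$$

for low types. A low type thus contributes at most $(u+d)/2+o(1)$ to the integrand of (1). Uniformly over schedules,

$$
W\le B(u+d)-(1-2d)Bu+o(1)=\gamma+2\gamma u+o(1).
$$

If $u>0$, all high types are subsidized, and enforcement costs at least $\bar k(1-\mu)-o(1)\ge2\gamma-o(1)$. Whether or not $u$ is positive, the net gain is at most $\gamma+o(1)$. Hence $\limsup G^X\le\gamma$.

*A mixed program.* Fix $d'\in(0,d)$. Let $\sigma_O=\min\{C_n,\,C_n(1-d)-d'\}$, and offer a supplement $d'$ only at $z=1-d$. For large $n$, low types take the supplement. High types do not, since $\ell_\infty(2,1-d)=d>d'$. Deadweight losses vanish in the limit. With $s=(1-d)/2$, the net gain tends to

$$
Bs-(1-2d)B(s-d')-4\gamma\mu.
$$

Letting $d'\to d$ gives $\liminf G^M\ge(2-3d-4\mu)\gamma$. The ratio $G^M/\max\{G(0),G^X\}$ can therefore be made arbitrarily close to 2. ∎

### A.6 Proofs of Propositions 1 and 2

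Use the economies from the sharpness proof in Section A.3, with $\pi$ small and $\pi_0=\delta=\pi^2$. For large $n$ we have $G(0)=0$, and (5) gives

$$
\liminf G(\pi)\ge\frac{\delta(1-\pi)}{2(1+\pi)},\qquad\liminf\frac{G(\pi)}{G(1)}\ge\frac1{(1+\pi)^2}.\tag{9}
$$

**Proposition 1.** Part (i) follows from (9).

In either polar regime, an optimal program has $\min_\Theta\Delta=0$. Otherwise $(\Delta-\min_\Theta\Delta)_+$ would be feasible and strictly better, because $\mathbf E[\omega]<1$. So no consumer gains more than $\delta$ in either regime.

Now consider an optimal program at $\pi$, and let $M$ be the largest gain among types with $\omega\ge1$. Every type with $\omega<1$ gains at least $(1-\pi)M$. Hence

$$
G(\pi)\le M\Big(\mathbf E[(\omega-1)_+]-(1-\pi)\,\mathbf E[(1-\omega)_+]\Big).
$$

The factor in parentheses tends to $(\pi-\pi_0)/2$, so (5) gives $M\ge\delta/(\pi+\delta)-o(1)$. Since gains vary by at most $\delta$, every consumer gains at least

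$$
\delta\Big(\frac1{\pi+\pi^2}-1\Big)-o(1).
$$

This exceeds $\delta/\varepsilon$ for small $\pi$ and large $n$, which proves part (ii). ∎

**Proposition 2.** Set $\bar k=\delta$. Since $\omega-1\le1$ and $S\ge\Delta$,

$$
(\omega-1)\big(\Delta-\min_\Theta\Delta\big)\le\delta\,\mathbf 1\{S>0\}.
$$

By the first inequality in (4), no purely exclusive program covers its enforcement cost. Thus $G^X=0$, and Theorem 4 gives $G^M=0$.

Monitoring every consumer with detection probability $\pi$ costs $\pi\delta$. By (9),

$$
\liminf\frac{G(\pi)-\pi\bar k}{G(1)}\ge\frac1{(1+\pi)^2}-\frac{2\pi(1+\pi)}{1-\pi},
$$

and the right side tends to 1 as $\pi\to0$. ∎
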